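\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Adaptive rank tests for high dimensional regression coefficients\\ under unknown unimodal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one distribution-free test of $\bm\beta=\bm0$ in a high-dimensional linear model can be as powerful as a test designed for the true error law. The covariates are standard Gaussian. The errors are only assumed unimodal, with no condition on moments, smoothness or Fisher information. When the direction of $\bm\beta$ is unrestricted, the oracle maximin power is attainable uniformly over error laws and signal strengths if and only if $p/n^{2/3}\to\infty$. It is attained by a sum-type rank test whose scores are estimated from order statistics. For $k$-sparse alternatives, let $\Delta=k\log(1+\sqrt p/k)$, and let $\lambda$ be the largest squared correlation between the linear predictor and a function of the response. If $p$ is at least a power of $n$ and $\Delta\le n$, the minimax detection boundary is $n\lambda\asymp\Delta+(\Delta n^{1/3})^{1/2}$, and one maxsum test attains it for all $k$. Using the responses only through their ranks can cost a further power of $n$: if also $p=o(n^2)$, the boundary for such tests is $\min(k,p^{5/12}n^{1/6})+(n\Delta)^{1/4}$, up to a factor $\log n$.

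{\it Keywords}: Adaptive test; Detection boundary; High dimensional data; Maxsum test; Rank-based test; Unimodal distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Testing whether a large collection of covariates has any effect on a response is often the first step of a regression analysis. Sum-type statistics \citep{Goeman2006,Zhong2011} are suited to many small coefficients, max-type statistics to a few large ones, and \citet{Feng2024} combined the two. For heavy-tailed errors, \citet{Feng2013} and \citet{XuZhou2021} constructed sum-type and max-type tests from Wilcoxon scores. \citet{ZhaoYuan2026} combined these rank tests, aiming at one procedure that needs to know neither the sparsity nor the error law. Their theory concerns the null distribution. It leaves open how much power such a procedure can have.

The two kinds of adaptation have been studied separately. For Gaussian errors, \citet{ITV2010} and \citet{ACP2011} found detection boundaries and tests that adapt to sparsity. For a fixed dimension and a fixed density with finite Fisher information, \citet{Hajek1962} obtained efficient rank tests by estimating the scores from part of the sample. That result is pointwise in the error law, so it gives no guarantee over a class of laws at a given sample size. Recent work on estimation seeks such guarantees. \citet{ComptonValiant2025} showed that two-point rates for location are attainable, up to logarithms, for mixtures of symmetric log-concave laws, but not for all symmetric unimodal laws. \citet{ComptonSchramm2026} extended the positive result to regression with fewer covariates than observations.

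This paper determines the cost of both adaptations in global testing, for standard Gaussian covariates and the class of all unimodal errors. There are three findings.
\begin{itemize}
\item[(i)] High dimension makes adaptation to the errors free. If $p/n^{2/3}\to\infty$, one test of exact level has asymptotically the maximin power of an oracle that knows the error law and $\|\bm\beta\|$, uniformly in both. If $p\to\infty$ and $p=O(n^{2/3})$, no test has this property.
\item[(ii)] Sparsity brings the cost back. Let $\Delta=k\log(1+\sqrt p/k)$ be the usual order of the signal energy needed to detect $k$ nonzero coefficients. If $p$ is at least a power of $n$ and $\Delta\le n$, not knowing the error law raises the minimax requirement to $\Delta+(\Delta n^{1/3})^{1/2}$. The two bounds match up to constants. The upper bound also holds for an unknown, well-conditioned covariance matrix.
\item[(iii)] Ranks alone are not enough. If in addition $p=o(n^2)$, we find, up to a factor $\log n$, the boundary for tests that use only the covariates and the ranks of the responses. This class contains the rank tests of the first paragraph and every combination of fixed-score rank statistics. For dense alternatives with $p=n$, it needs energy $n^{7/12}$ in place of $n^{1/2}$.
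\end{itemize}

Several ingredients come from earlier work. Our measure of signal is a multiple of the smoothed Fisher information of \citet{Gupta2022}, and it is also used for single-index models by \citet{Lin2018}. We estimate the scores by minimizing Fisher information over a confidence set, an idea that goes back to \citet{Huber1964,Huber1974} and \citet{Donoho1988}; see \citet{Lewis2025} for multiscale score estimation under shape constraints. Our lower bounds use densities with randomly placed steps, as in \citet{ComptonValiant2025}. They make the mixture of step densities indistinguishable from one fixed density. At our threshold the steps are too large for that argument, and we control the posterior law of their positions instead.

Section~\ref{sec:main} defines the tests and states four theorems. Section~\ref{sec:comp} compares the resulting boundaries, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

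\section{Adaptive Rank Tests}\label{sec:main}

We observe i.i.d.\ pairs from the model
\begin{equation}\label{eq:model}
Y_i=\bm X_i^\top\bm\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\bm X_i\in\R^p$ has covariance matrix $\bS$ and $\varepsilon_i\sim F$ is independent of $\bm X_i$. We test $H_0:\bm\beta=\bm0$. Throughout, $n,p\to\infty$, the level $\alpha\in(0,1)$ is fixed, and $F$, $\bm\beta$ and the sparsity $k$ may change with $n$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

The Wilcoxon tests are built from a vector $\sum_ia_i\bm X_i$ in which $a_i$ is linear in the rank of $Y_i$. We keep this form and estimate the scores. Choose $m\le n/2$ and $\kappa\ge1$. For an interval $I$, let $N(I)$ be the number of $Y_1,\ldots,Y_m$ in $I$, and put $\pen(I)=m^{1/3}\{1+N(I)\}^{-1/2}$. Let $\cC$ be the convex set of sub-probability measures $H$ on $\R$ such that
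\begin{equation}\label{eq:C}
\sum_{I\in\mathcal I}\Big\{\sqrt{N(I)}-\sqrt{mH(I)}\Big\}^2\le\kappa\min\Big\{|\mathcal I|\log m,\ m^{1/3}+\sum_{I\in\mathcal I}\pen(I)\Big\}
\end{equation}
for every finite family $\mathcal I$ of disjoint bounded intervals. For continuously differentiable $\psi$ with compact support, define
\[
V(\psi)=\inf_{H\in\cC}\int(2\psi'-\psi^2)\,dH,\qquad J_*=\sup_\psi V(\psi).
\]
From a fixed countable dense family of such functions that contains $0$, take the first $\hat\psi$ with $V(\hat\psi)\ge(1-1/m)J_*$. If $J_*=\infty$, take $\hat\psi=0$. No bandwidth or scale estimate is needed.

Let $\bm a=(a_i)_{i>m}$ be the vector $(\hat\psi(Y_i))_{i>m}$, centered and scaled to unit length. If that vector is constant, use a fixed centered unit vector. Define
\begin{equation}\label{eq:stats}
\bm\xi=\sum_{i>m}a_i\bm X_i,\qquad T_{AS}=\sum_{j=1}^p\xi_j^2,\qquad T_{AM}=\sum_{j=1}^p\exp(\xi_j^2/8).
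\end{equation}
The first statistic is of sum type. The second is a maxsum statistic, since it responds both to many small $\xi_j$ and to one large $\xi_j$. It is the score statistic for a sparse normal scale mixture of the kind studied by \citet{Cai2011}.

Each test rejects when its $p$-value, computed by permuting the entries of $\bm a$, is at most $\alpha$. Under $H_0$ the $\bm X_i$ are i.i.d.\ given the responses. Both tests therefore have level $\alpha$ in finite samples, for all covariate and error distributions. Given the order statistics of the two subsamples, they are rank tests, so they are adaptive rank tests in the sense of \citet{Hajek1962}.

To study power, we use the following conditions.
\begin{itemize}
\item[(C1)] $\bm X_i\sim N(\bm0,\bS)$.
\item[(C2)] $\bS$ has unit diagonal, and its eigenvalues lie in $[1/c_1,c_1]$ for a constant $c_1$.
\item[(C3)] $F$ belongs to the class $\cU$ of unimodal laws. Equivalently, by Khinchine's theorem, $\varepsilon=x_0+UW$, where $x_0\in\R$, $W$ is any real random variable, and $U\sim\mathrm{Unif}(0,1)$ is independent of $W$.
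\end{itemize}

Condition (C1) is the design under which \citet{ITV2010} obtained their sharp boundary. It is stronger than the independent component model of \citet{ZhaoYuan2026}.

Condition (C2) is used for the upper bound in Theorem~\ref{th3}, where $\bS$ is unknown. The other results take $\bS=\bI_p$.

Condition (C3) covers the normal, $t$, log-normal and normal scale-mixture errors in the simulations of \citet{ZhaoYuan2026}. It also allows arbitrarily heavy tails, jumps in the density, and an atom at the mode.

For $\bm\beta\ne\bm0$, put $\tau=(\bm\beta^\top\bS\bm\beta)^{1/2}$ and $Z_i=\bm X_i^\top\bm\beta/\tau$. Let $G=F*N(0,\tau^2)$ be the law of $Y$, with density $g$. Tweedie's formula gives $s(y):=\E(Z\mid Y=y)=-\tau g'(y)/g(y)$. We measure the signal by
\begin{equation}\label{eq:lambda}
\lambda=\lambda(F,\tau)=\E s^2(Y)=\tau^2\int\frac{g'^2}{g}=\max_\psi\mathrm{corr}^2\{Z,\psi(Y)\}\in(0,1].
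\end{equation}
The corresponding quantity for Wilcoxon scores is $\lambda_W=\mathrm{corr}^2\{Z,G(Y)\}=12\tau^2(\int g^2)^2\le\lambda$.

We say that a test $\phi$ has level $\alpha$ if $\E_{\bm0,F}\phi\le\alpha$ for every $F\in\cU$. For $\bS=\bI_p$, define the oracle power and the regret of a test by
\[
\Pi^*(F,\tau)=\sup_{\phi\text{ of level }\alpha}\ \inf_{\|\bm\beta\|=\tau}\E_{\bm\beta,F}\phi,\qquad
\mathrm{Reg}(\phi)=\sup_{F\in\cU,\ \bm\beta\ne\bm0}\big\{\Pi^*(F,\|\bm\beta\|)-\E_{\bm\beta,F}\phi\big\}.
\]
The oracle must be valid for all unimodal errors, but it may be tailored to $F$ and $\tau$, and it need not use ranks.

\begin{theorem}\label{th1}
Assume (C1) with $\bS=\bI_p$, and let $p/n^{2/3}\to\infty$. Put $\gamma_n=\min(\sqrt p/n^{1/3},\log n)$, $m=\lfloor n/\gamma_n\rfloor$ and $\kappa=\log\gamma_n$. Then, uniformly over $F\in\cU$ and $\bm\beta\neq\bm0$, both $\Pi^*(F,\|\bm\beta\|)$ and the power of the $T_{AS}$ test equal
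\[
\Phi\Big(\frac{n\lambda}{\sqrt{2p}}-z_\alpha\Big)+o(1).
\]
In particular, the regret of this test tends to zero.
\end{theorem}

\begin{theorem}\label{th2}
Assume (C1) with $\bS=\bI_p$, and let $\phi_n$ be any tests of level $\alpha$. If $p=O(n^{2/3})$, then $\liminf\mathrm{Reg}(\phi_n)>0$. If $p=o(n^{2/3})$, then $\liminf\mathrm{Reg}(\phi_n)\ge1-\alpha$.
\end{theorem}

Theorem~\ref{th2} applies along subsequences. Hence vanishing regret is possible if and only if $p/n^{2/3}\to\infty$. Each error density used in its proof is smooth, has finite Fisher information, and is within a factor $1+O(n^{-1/3})$ of the logistic density.

We turn to sparse alternatives. For $1\le k\le p$, put
\[
\Delta=k\log\Big(1+\frac{\sqrt p}k\Big),\qquad r_A=\Delta+\sqrt{\Delta n^{1/3}},\qquad r_R=\min\big(k,\,p^{5/12}n^{1/6}\big)+(n\Delta)^{1/4}.
\]
Here $\Delta$ is the order of the detection boundary for sparse normal means \citep{Collier2017}. It increases with $k$, and $\log(1+\sqrt p)\le\Delta\le\sqrt p$.

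\begin{theorem}\label{th3}
Assume (C1), and let $p\ge n^{c_0}$ for a constant $c_0>0$. Fix $\delta\in(0,1)$. There are positive constants $\kappa,C,c$, depending only on $\alpha,\delta,c_0,c_1$, such that the following hold for large $n$ and all $1\le k\le p$.
\begin{itemize}
\item[(i)] Assume (C2) and (C3), and let $\bm\beta$ or $\bS\bm\beta$ have at most $k$ nonzero entries. The $T_{AM}$ test with $m=\lfloor n/2\rfloor$ has power at least $1-\delta$ whenever
\[
n\lambda\ge Cr_A\qquad\text{or}\qquad n\lambda_W\ge C\Delta.
\]
\item[(ii)] Let $\bS=\bI_p$ and $\Delta\le n$. Every test of level $\alpha$ has power at most $\alpha+\delta$ at some $F\in\cU$ and some $k$-sparse $\bm\beta$ with $n\lambda\ge cr_A$.
\end{itemize}
\end{theorem}

The test in (i) uses none of $k$, $F$, $\tau$ and $\bS$. It covers the two sparse configurations for which \citet{ZhaoYuan2026} use separate max statistics, and it needs no estimate of the precision matrix. The proof also gives the benchmark for known $F$ and $\tau$: then $n\lambda\ge C\Delta$ suffices for every $F$, and this order is necessary for logistic errors.

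Call a test a \emph{pure rank test} if it depends on the responses only through their ranks, with ties broken at random. It may depend on the covariates in any way.

\begin{theorem}\label{th4}
Assume (C1) with $\bS=\bI_p$, and let $n^{c_0}\le p=o(n^2)$. Fix $\delta\in(0,1)$. There are positive constants $C,c$, depending only on $\alpha,\delta,c_0$, such that the following hold for large $n$ and all $1\le k\le p$.
\begin{itemize}
\item[(i)] One pure rank test of level $\alpha$, not depending on $k$, has power at least $1-\delta$ at every $F\in\cU$ and every $k$-sparse $\bm\beta$ with $n\lambda\ge Cr_R\log n$.
\item[(ii)] Every pure rank test of level $\alpha$ has power at most $\alpha+\delta$ at some $F\in\cU$ and some $k$-sparse $\bm\beta$ with $n\lambda\ge cr_R$.
\end{itemize}
\end{theorem}

For $k=p$ we have $r_R/\sqrt p\ge(n/\sqrt p)^{1/6}\to\infty$ whenever $n^{2/3}\ll p\ll n^2$. In this range the regret of the $T_{AS}$ test tends to zero, while that of every pure rank test is at least $1-\alpha-o(1)$. Tweedie's formula explains the difference. The optimal score is determined by the marginal law of $Y$, which is what ranking discards.

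\section{Power Comparison}\label{sec:comp}

The comparisons in this section are analytic. Table~\ref{tab} evaluates the boundaries for $p=n$ and $k=n^\theta$. Pure rank tests reach the exponent for known errors only when $1/3\le\theta\le1/2$. Adaptive rank tests reach it for all $\theta\ge1/3$.

\begin{table}[!htbp]
\centering
\caption{Exponent of $n$ in the minimax boundary for $n\lambda$, when $p=n$, $k=n^\theta$ and $\bS=\bI_p$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $\theta\le1/3$ & $1/3\le\theta\le1/2$ & $1/2\le\theta\le7/12$ & $\theta\ge7/12$\\
\midrule
$F$ and $\tau$ known & $\theta$ & $\theta$ & $1/2$ & $1/2$\\
$F$ and $\tau$ unknown, all tests & $\theta/2+1/6$ & $\theta$ & $1/2$ & $1/2$\\
$F$ and $\tau$ unknown, pure rank tests & $(1+\theta)/4$ & $\theta$ & $\theta$ & $7/12$\\
\bottomrule
\end{tabular}
\end{table}

For a fixed $F$ with finite Fisher information $I(F)$, we have $\lambda\le\tau^2I(F)$, so $\lambda/\lambda_W$ is bounded for $\tau\le1$. The second condition in Theorem~\ref{th3}(i) then shows that $T_{AM}$ detects at $n\lambda\asymp\Delta$, with a constant depending on $F$. The extra term in $r_A$ is the price of a guarantee that is uniform in $F$.

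For irregular errors the gain over Wilcoxon scores is large. With standard exponential errors and $\tau\le1$, the choice $\psi(y)=\mathbf 1\{y<0\}$ in \eqref{eq:lambda} gives $\lambda\ge c\tau$, while $\lambda_W\le12\tau^2$. When $p=n$, the $T_{AS}$ test is thus consistent once $\tau\gg n^{-1/2}$. The Wilcoxon noncentrality $n\lambda_W/\sqrt{2p}$ tends to zero for all $\tau\ll n^{-1/4}$.

\section{Conclusion}\label{sec:conc}

With standard Gaussian covariates, one distribution-free test attains the oracle maximin power for all unimodal errors exactly when $p/n^{2/3}\to\infty$. Under the growth conditions of Theorems~\ref{th3} and~\ref{th4}, adaptation to the errors preserves the sparse minimax rate exactly when $\Delta\gtrsim n^{1/3}$, and discarding the order statistics can cost a further power of $n$.

Some questions remain. Our power results require Gaussian covariates. Theorems~\ref{th3} and~\ref{th4} are minimax statements in terms of $\lambda$, and do not give the best possible power for each individual $F$. Theorem~\ref{th4} has a logarithmic gap. Finally, $\hat\psi$ is defined by an infinite-dimensional convex program, and we have not studied its computation or its behavior in small samples.

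\section{Appendix}

\subsection{Auxiliary lemmas}

The constants $c,C$ may change from line to line and never depend on $F,\bm\beta,k,n,p$. Limits are taken along arbitrary sequences $(F,\bm\beta,k)$, which gives uniformity.

In Lemmas~\ref{l1}--\ref{l4} we rescale $Y$ so that $\tau=1$. This preserves the inequality defining $\hat\psi$ and leaves $\bm a$ unchanged. Put $h=\max g$, so that $h\le\frac12\int|g'|\le\sqrt\lambda/2$. Define $e(\psi)=\{\E Z\psi(Y)\}^2/\E\psi^2(Y)$. For $\psi\in C_c^1$ we have $\E Z\psi(Y)=\E\psi'(Y)$, and hence
\begin{equation}\label{eq:match}
\int(2\psi'-\psi^2)\,dG=\lambda-\E\{\psi(Y)-s(Y)\}^2\le e(\psi).
\end{equation}

The first assertion of the next lemma goes back to \citet{Ibragimov1956}. The bound on $v''$ is what allows us to avoid logarithmic losses.

\begin{lemma}\label{l1}
Let $F\in\cU$. Then $g$ increases strictly up to a point $y_0$ and decreases strictly afterwards, and $g\ge e^{-1/2}h$ on $[y_0-1,y_0+1]$. The function $v=\sqrt g$ satisfies $\|v''\|_2\le C\|v'\|_2$. Consequently, for every partition $(x_j)_{j\in\mathbb Z}$ of $\R$ with mesh at most $\ell$,
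\begin{equation}\label{eq:poin}
\sum_j\frac{\{v(x_{j+1})-v(x_j)\}^2}{x_{j+1}-x_j}\ge(1-C\ell^2)\|v'\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0=0$ in (C3). Then $g(y)=\E\varphi(y-UW)$ and
\[
q(y):=-\frac{g'(y)}{\varphi(y)}=\E\frac{e^{Wy-W^2/2}-1}{W},
\]
where the ratio is read as $y$ if $W=0$. The derivative $q'(y)=\E e^{Wy-W^2/2}$ is positive and log-convex. So $g'$ has exactly one zero $y_0$. Since $g/\varphi$ is log-convex, $(\log g)''\ge-1$, which gives the lower bound on $g$ near $y_0$.

Mixtures of log-convex functions are log-convex. Therefore
\[
P(y):=-\frac{g'(y)}{y-y_0}=\varphi(y)\int_0^1q'\{y_0+x(y-y_0)\}\,dx
\]
satisfies $(\log P)''\ge-1$. Thus $(\log|g'|)''\ge-1-(y-y_0)^{-2}$ for $y\neq y_0$, that is,
\begin{equation}\label{eq:lag}
g''^2\le g'g'''+g'^2+P^2 .
\end{equation}
Put $J_2=\int g''^2/g$, $J_3=\int g'^2g''/g^2$ and $J_4=\int g'^4/g^3$. Each $g^{(r)}/g$ is a conditional expectation of a polynomial in $Z$, so it has all moments under $G$. Hence $g'g''/g$, $g'^3/g^2$ and their derivatives are integrable, and integration by parts gives
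\[
\int g'g'''/g=J_3-J_2,\qquad J_3=\tfrac23J_4 .
\]
Since $J_3\le\sqrt{J_2J_4}$, we get $J_4\le\frac94J_2$ and $J_3\le\frac32J_2$. Dividing \eqref{eq:lag} by $g$ and integrating yields $J_2/2\le\lambda+\int P^2/g$.

For $|y-y_0|\ge1$ we have $P^2\le g'^2$. For $|y-y_0|<1$ we have $P(y)^2\le e^4P(y-2)P(y+2)$ and $g(y)\ge e^{-1/2}g(y\pm2)$, and the points $y\pm2$ lie in the first region. So $\int P^2/g\le C\lambda$. It follows that
\[
\|v''\|_2\le\sqrt{J_2}/2+\sqrt{J_4}/4\le C\sqrt\lambda=2C\|v'\|_2 .
\]
Inequality \eqref{eq:poin} follows from Poincar\'e's inequality for $v'$ on each interval of the partition.
\end{proof}

\begin{lemma}\label{l2}
$P(G\notin\cC)\le C/\kappa$.
\end{lemma}

\begin{proof}
By the probability integral transform, take $G$ uniform on $[0,1]$. For $0\le r\le\lceil\log_2m\rceil$, call the sets $B=[j2^r/m,(j+2)2^r/m]\cap[0,1]$, $j\ge0$, the windows of level $r$. There are at most $Cm2^{-r}$ of them. Assign each interval $I$ to a window containing it, at the smallest level with $2^r\ge m|I|$. Write $t(I)=|\sqrt{N(I)}-\sqrt{m|I|}|$ and $\Omega_B=\sup_{I\subset B}|N(I)-m|I||$.

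For any disjoint family, the sum of $t(I)^2$ over the intervals assigned to $B$ is at most $\zeta_B$, where
\[
\zeta_B=N(B)+2\quad(r=0),\qquad \zeta_B=4\min(\Omega_B,\,2^{1-r}\Omega_B^2)\quad(r\ge1).
\]
For $r\ge1$ this holds because the assigned intervals have $m|I|>2^{r-1}$, so there are at most four. Bernstein's inequality for $N(B)$, and the Dvoretzky--Kiefer--Wolfowitz inequality given $N(B)$, yield $P(\Omega_B>x)\le C\exp\{-cx^2/(2^r+x)\}$. Hence $P(\zeta_B>x)\le Ce^{-cx}$ for all windows, and $\E\max_B\zeta_B\le C\log m$.

Next, $\pen(I)\ge\pen(B)$ for $I\subset B$. So for every disjoint family,
\[
\sum_I\{t(I)^2-\pen(I)\}\le\sum_B\{\zeta_B-\pen(B)\}_+\le\sum_B\min\big\{\zeta_B,\ \zeta_B^5\,\pen(B)^{-4}\big\}.
\]
The right side has mean at most $C\sum_rm2^{-r}\min(1,4^rm^{-4/3})\le Cm^{1/3}$. Markov's inequality, applied to this sum and to $\max_B\zeta_B$, proves the lemma.
\end{proof}

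\begin{lemma}\label{l3}
Let $F\in\cU$, $1\le\kappa\le\log m$, and let $m$ be large. On the event $G\in\cC$ we have $J_*\le\lambda$, and the following hold.
\begin{itemize}
\item[(a)] If $m\lambda/(\kappa^2m^{1/3})\to\infty$, then $J_*/\lambda\to1$, uniformly on this event.
\item[(b)] With $E_*=1+mJ_*$, we have $mh^2\le CE_*$ and $m\lambda\le C\kappa\{E_*+(E_*m^{1/3})^{1/2}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the least informative measure.} The bound $J_*\le\lambda$ follows from \eqref{eq:match}. The vague closure of $\cC$ is compact and convex. The integral $\int(2\psi'-\psi^2)dH$ is continuous and affine in $H$, and continuous and concave in $\psi$. By the minimax theorem \citep{Sion1958}, some $H_*$ in this closure satisfies $\sup_\psi\int(2\psi'-\psi^2)dH_*=J_*$. By Theorem~4.2 of \citet{HuberRonchetti2009}, finiteness of this supremum implies that $H_*$ has an absolutely continuous density $\tilde g$ with $\int\tilde g'^2/\tilde g=J_*$. As $H_*$ has no atoms, \eqref{eq:C} passes to the limit, and $H_*\in\cC$.

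Put
\[
u=\sqrt{mg},\quad\tilde u=\sqrt{m\tilde g},\quad\cK=\|u'\|_2^2=m\lambda/4,\quad\cE=\|\tilde u'\|_2^2=mJ_*/4 .
\]
Fix $\ell>0$ and an integer $R\ge2$. Let $I_j=[y_0+j\ell,y_0+(j+1)\ell)$, and let $u_j$ and $\tilde u_j$ be the $L^2(I_j)$ norms of $u$ and $\tilde u$. By continuity, $u_j=\sqrt\ell\,u(x_j)$ and $\tilde u_j=\sqrt\ell\,\tilde u(\tilde x_j)$ for some $x_j,\tilde x_j\in I_j$. Since $G$ and $H_*$ both lie in $\cC$, the squares of $t_j=|u_j-\tilde u_j|$ satisfy the bound \eqref{eq:C} with $4\kappa$ in place of $\kappa$.

Let $\underline u_j$ and $\overline u_j$ be the infimum and supremum of $\sqrt\ell\,u$ on $\bigcup_{|j'-j|\le R}I_{j'}$. Put $d_j=\overline u_j-\underline u_j$ and $\epsilon_j=\min(t_j,d_j)$.

\emph{Step 2: the total error.} We claim that
\begin{equation}\label{eq:err}
\sum_j\epsilon_j^2\le C_R\,\kappa\big\{m^{1/3}+m^{1/6}(\ell mh)^{1/4}\big\}.
\end{equation}
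Since $u$ is unimodal, every continuous nondecreasing $\Theta$ with $\Theta(0)=0$ satisfies
\begin{equation}\label{eq:tv}
\sum_j\{\Theta(\overline u_j)-\Theta(\underline u_j)\}\le(4R+2)\,\Theta(\sqrt{\ell mh}).
\end{equation}
Split the indices into three classes.

If $\overline u_j\le m^{1/6}$, use $\epsilon_j^2\le\overline u_j^2-\underline u_j^2$ and \eqref{eq:tv} with $\Theta(x)=\min(x^2,m^{1/3})$. These indices contribute at most $C_Rm^{1/3}$.

The number of indices with $\overline u_j>m^{1/6}$ and $\underline u_j<\overline u_j/2$ is at most $C_R(\ell mh)^{1/4}$, by \eqref{eq:tv} with $\Theta(x)=\sqrt x$. Each contributes at most $4\kappa\log m$.

The remaining indices are finite in number and satisfy $\sqrt{N(I_j)}\ge u_j-\sqrt{\kappa\log m}\ge\overline u_j/4$. Thus $\pen(I_j)\le4m^{1/3}/\overline u_j$. Apply the second bound in \eqref{eq:C} to those with $\pen(I_j)\le d_j^2$, and use $\epsilon_j\le d_j$ for the others. The contribution of this class is at most $4\kappa[m^{1/3}+\sum\min\{\pen(I_j),d_j^2\}]$, and
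\[
\min\{\pen(I_j),d_j^2\}\le d_j\sqrt{\pen(I_j)}\le4m^{1/6}\big(\overline u_j^{1/2}-\underline u_j^{1/2}\big).
\]
One more use of \eqref{eq:tv} proves \eqref{eq:err}.

Since $|u_{j+R}-u_j|\le\min(d_j,d_{j+R})$, we have $|u_{j+R}-u_j|\le|\tilde u_{j+R}-\tilde u_j|+\epsilon_j+\epsilon_{j+R}$. Also $|\tilde u_{j+R}-\tilde u_j|^2\le(R+1)\ell^2\int_{\tilde x_j}^{\tilde x_{j+R}}\tilde u'^2$. Summing over any residue class modulo $R$ gives
\begin{equation}\label{eq:comp}
\Big(\sum_{j\equiv j_0}|u_{j+R}-u_j|^2\Big)^{1/2}\le\ell\sqrt{(R+1)\cE}+2\Big(\sum_j\epsilon_j^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: proof of (a).} Take $\ell=R^{-2}$. The gaps $x_{j+R}-x_j$ lie between $(R-1)\ell$ and $(R+1)\ell$. By \eqref{eq:poin}, the square of the left side of \eqref{eq:comp} is at least $\ell^2(R-1)(1-C/R^2)\cK$. Since $mh\le\sqrt{m\cK}$, the bound \eqref{eq:err} is at most $C_R\kappa(m^{1/3}+m^{7/24}\cK^{1/8})=o(\cK)$. Hence $\liminf\cE/\cK\ge(1-C/R^2)(R-1)/(R+1)$. Let $R\to\infty$.

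\emph{Step 4: proof of (b).} Apply Lemma~\ref{l1} and \eqref{eq:C} on $[y_0,y_0+1]$. This gives $\sqrt{mh}\le C(\|\tilde u\|_\infty+\sqrt{\kappa\log m})$. As $\|\tilde u\|_\infty^2\le\sqrt{m\cE}$, we obtain $mh^2\le CE_*$.

Now take $R=2$. By the last bound and Young's inequality, \eqref{eq:err} is at most $C\kappa(m^{1/3}+\ell^2E_*)$. Let $D_j(\ell)$ be the absolute increment of $u$ across $I_j$. For $j\notin\{-1,0\}$, $u$ is monotone on $I_{j-1}\cup I_j\cup I_{j+1}$, so $\sqrt\ell\,D_j(\ell)\le|u_{j+1}-u_{j-1}|$. By \eqref{eq:comp},
\[
\sum_{j\notin\{-1,0\}}D_j(\ell)^2\le C\kappa(\ell E_*+m^{1/3}/\ell).
\]
The same comparison for $j=1$ alone, with $t_0,t_2\le2\sqrt{\kappa\log m}$, gives $D_1(\ell)\le\sqrt{3\ell\cE}+4\sqrt{\kappa\log m/\ell}$ for every $\ell$.

Let $\ell_0$ be a small absolute constant and $\ell=2^r\ell_0$. Since $u'(y_0)=0$, Lemma~\ref{l1} gives $D_0(\ell_0)\le\ell_0^{3/2}\|u''\|_2\le C\ell_0^{3/2}\sqrt\cK$. From $D_0(\ell)=D_0(\ell_0)+\sum_{0\le i<r}D_1(2^i\ell_0)$ we get
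\[
D_0(\ell)^2\le C(\ell_0^3\cK+\ell\cE+\kappa\log m/\ell_0),
\]
and the same bound holds for $D_{-1}(\ell)^2$. Merging cells on one side of $y_0$ increases the sum of squared increments. So $\sum_jD_j(\ell)^2\ge\sum_jD_j(\ell_0)^2\ge\ell_0\cK/2$, by \eqref{eq:poin}. For small $\ell_0$ the term $C\ell_0^3\cK$ can be absorbed, leaving
\[
\cK\le C\kappa(\ell E_*+m^{1/3}/\ell+\log m).
\]
Choose $\ell$ within a factor two of $\max\{1,(m^{1/3}/E_*)^{1/2}\}$.
\end{proof}

\begin{lemma}\label{l4}
Let $0\le m\le n/2$. Form $\bm a$ from a nonrandom $\psi\in L^2(G)$ in place of $\hat\psi$, and put $A=\sum_{i>m}a_iZ_i$.
\begin{itemize}
\item[(a)] For each $\delta>0$ there are $c,C>0$ such that $ne(\psi)\ge C\log n$ implies $P\{A^2\ge c\,ne(\psi)\}\ge1-\delta$ for large $n$.
\item[(b)] If $n\lambda/\log n\to\infty$ and $\E\{\psi(Y)-s(Y)\}^2=o(\lambda)$, then $A^2=(n-m)\lambda\{1+o_p(1)\}$.
\end{itemize}
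\end{lemma}

\begin{proof}
Write $\psi_i=\psi(Y_i)$, let $\bar\psi$ be their average, and let $\|\psi\|$ be the $L^2(G)$ norm. With probability tending to one, all $|Z_i|\le3\sqrt{\log n}$. Truncating at this level changes $\E Z\psi(Y)$ by $O(\|\psi\|/n)$, and leaves a variance of at most $9\|\psi\|^2\log n$. Also $\bar\psi\sum Z_i=O_p(\|\psi\|\sqrt n)$. Hence, uniformly in $\psi$,
\begin{equation}\label{eq:num}
\sum_{i>m}Z_i(\psi_i-\bar\psi)=(n-m)\E Z\psi(Y)+O_p\big(\|\psi\|\sqrt{n\log n}\big).
\end{equation}
Markov's inequality gives $\sum(\psi_i-\bar\psi)^2=O_p(n\|\psi\|^2)$, and (a) follows.

In (b), the right side of \eqref{eq:num} is $(n-m)\lambda\{1+o_p(1)\}$. By Jensen's inequality $\E e^{xs(Y)}\le e^{x^2/2}$, so the same truncation gives $\sum s^2(Y_i)=(n-m)\lambda+O_p(\sqrt{n\lambda\log n})$. Finally, $\sum\{\psi_i-s(Y_i)\}^2=o_p(n\lambda)$ and $\bar\psi=o_p(\sqrt\lambda)$. So $\sum(\psi_i-\bar\psi)^2=(n-m)\lambda\{1+o_p(1)\}$.
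\end{proof}

The last lemma is a form of the second moment method. Let $M_\rho(z,z')=\sum_l\rho^lH_l(z)H_l(z')$ be Mehler's kernel, where the $H_l$ are the orthonormal Hermite polynomials. It is the density of a standard normal pair with correlation $\rho$, relative to an independent pair. For a finite measure $\mu$ on $\R^n$ with $\int e^{\|\bm z\|^2/4}d\mu<\infty$, and for $|\rho|<1$, put
\[
\Psi_\mu(\rho)=\iint\prod_{i=1}^nM_\rho(z_i,z_i')\,\mu(d\bm z)\mu(d\bm z')=\sum_{l\ge0}c_l(\mu)\rho^l .
\]
Here $c_l(\mu)$ is the sum of the squared Hermite coefficients of $\mu$ of total degree $l$. Thus $\Psi_\mu(\rho)$ is nonnegative and increasing in $\mu$. It is at most $\Psi_\mu(|\rho|)$, which is convex in $\mu$. If $\mu$ has a square-integrable density relative to $N(\bm0,\bI_n)$, the series also defines $\Psi_\mu(\pm1)$.

\begin{lemma}\label{l5}
Let $\bm\omega,\bm\omega'$ be i.i.d.\ symmetric random unit vectors in $\R^p$, and put $\rho=\bm\omega^\top\bm\omega'$. Let $Q_\mu$ be the measure of the matrix with rows $z_i\bm\omega+(\bI_p-\bm\omega\bm\omega^\top)\bm N_i$, where $\bm z\sim\mu$, $\bm\omega$ and $\bm N_i\sim N(\bm0,\bI_p)$ are independent. Suppose that $|\rho|<1$ almost surely or that $\sum_lc_l(\mu)<\infty$. If $\E\Psi_\mu(\rho)<\infty$, then $Q_\mu$ has a density $L$ relative to the standard Gaussian law $Q_0$, and $\int L^2dQ_0\le\E\Psi_\mu(\rho)$.
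\end{lemma}

\begin{proof}
For $0<r<1$, replace the matrix $\bm X$ by $r\bm X+\sqrt{1-r^2}\bm X'$, with $\bm X'\sim Q_0$ independent. The result has density $L_r=\E_{\bm\omega}\int\prod_iM_r(z_i,\bm X_i^\top\bm\omega)\mu(d\bm z)$. By the semigroup property and the symmetry of $\rho$,
\[
\int L_r^2\,dQ_0=\E\Psi_\mu(r^2\rho)=\sum_{l\text{ even}}c_l(\mu)r^{2l}\E\rho^l\le\E\Psi_\mu(\rho).
\]
Any weak $L^2$ limit point of $L_r$ as $r\uparrow1$ is a density of $Q_\mu$ and obeys the same bound.
\end{proof}

Let $\bS=\bI_p$ and $\bm\beta=\tau\bm\omega$. Then $\bm\omega$ is independent of $(\bm Z,\bm Y)$. So the law of $\bm X$ given $\bm Y$ is $Q_\mu$, where $\mu$ is the law of $\bm Z$ given $\bm Y$. The integrability condition holds almost surely, because $\E e^{\|\bm Z\|^2/4}<\infty$.

\subsection{Proof of Theorem \ref{th1}}

Take $\tau=1$. By passing to subsequences, assume $n\lambda/\sqrt{2p}\to\sigma\in[0,\infty]$.

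\emph{Step 1: the power of the sum test.} The components of the $\bm X_i$ orthogonal to $\bm\beta$ are independent of $(\bm Z,\bm Y)$. Hence $T_{AS}=A^2+\chi^2_{p-1}$, with independent terms. Let $\pi,\pi'$ be independent uniform permutations, and use a subscript for the permuted quantities. Since $\bm a$ is a centered unit vector,
\begin{equation}\label{eq:perm}
\E A_\pi^2=1,\qquad\E(\bm a_\pi^\top\bm a_{\pi'})^2=(n-m-1)^{-1}.
\end{equation}
Apply the central limit theorem given $(\bm Z,\bm Y,\pi,\pi')$. The two permuted values of $(T_{AS}-p)/\sqrt{2p}$ converge jointly to independent standard normal variables. So the permutation distribution function converges to $\Phi$ in probability, by the second moment argument of \citet{Hoeffding1952}. Therefore the power is
\begin{equation}\label{eq:pow}
\E\,\Phi\big(A^2/\sqrt{2p}-z_\alpha\big)+o(1).
\end{equation}
This uses only $n,p\to\infty$. It also applies to the \emph{oracle sum test}, which takes $m=0$ and $\psi=s$. By Lemma~\ref{l4}(b),
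\begin{equation}\label{eq:oracle}
\Pi^*(F,\tau)\ge\Phi\big(n\lambda/\sqrt{2p}-z_\alpha\big)-o(1)\qquad\text{whenever }n\lambda/\log n\to\infty.
\end{equation}

Suppose $\sigma>0$. Then $m\lambda/m^{1/3}$ is at least of order $\gamma_n^{1/3}\gg\kappa^2$. By Lemmas~\ref{l2} and~\ref{l3}(a) and \eqref{eq:match}, with probability tending to one,
\[
\int(\hat\psi-s)^2dG\le\lambda-(1-1/m)J_*=o(\lambda).
\]
Lemma~\ref{l4}(b), applied given $Y_1,\ldots,Y_m$, shows that \eqref{eq:pow} tends to $\Phi(\sigma-z_\alpha)$. If $\sigma=0$, then \eqref{eq:pow} is at least $\alpha-o(1)$.

The power of the $T_{AS}$ test does not depend on the direction of $\bm\beta$, so it is at most $\Pi^*$. It remains to prove that $\limsup\Pi^*\le\Phi(\sigma-z_\alpha)$ when $\sigma<\infty$. In that case
\begin{equation}\label{eq:op}
n\sqrt\lambda=O(n^{1/2}p^{1/4})=o(p).
\end{equation}

\emph{Step 2: one observation.} Take $x_0=0$ in (C3). Given $(Y,W)$, the law $\nu$ of $Z$ is the standard normal law restricted to the interval between $Y-W$ and $Y$. It is a point mass if $W=0$. Let $P_Y$ be the normal probability of this interval, and put $\Gamma(\rho)=\iint M_\rho\,d\nu\,d\nu$.

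Suppose $|W|\ge1$. Then $\Gamma(\rho)\le1/P_Y$. The hypercontractive inequality $\iint M_\rho(z,z')f(z)f(z')\,d\Phi(z)\,d\Phi(z')\le\|f\|_{1+\rho}^2$, valid for $0\le\rho<1$ \citep{Nelson1973}, gives $\Gamma(1/3)\le P_Y^{-1/2}$. Given $W$, the response has density $P_y/|W|$. So
\[
\tfrac12\E\{\log(1/P_Y)\mid W\}\le\E(P_Y^{-1/2}-1\mid W)=\frac1{|W|}\int(\sqrt{P_y}-P_y)\,dy\le\frac C{|W|}.
\]
The last step holds because the integrand is at most $\min(\sqrt{P_y},1-P_y)$, which has Gaussian decay in the distance from $y$ to $\{0,W\}$.

Suppose $|W|<1$. Since $M_\rho(z,z')\le(1-\rho^2)^{-1/2}e^{z^2/2}$, we have $\Gamma(\rho)\le(1-\rho^2)^{-1/2}e^{(|Y|+1)^2/2}$. Here $\E(Y^2\mid W)\le2$. Also $\E\{\Gamma(1/3)\mid W\}\le\sum_l3^{-l}$.

Now $\E\min(1,1/|W|)=P(|UW|\le1)\le g(0)/\varphi(1)\le C\sqrt\lambda$. Combining the two cases, there is $B=B(Y,W)\ge0$ with
\begin{equation}\label{eq:B}
\Gamma(\rho)\le\Big(\frac e{1-\rho^2}\Big)^{B}\quad(|\rho|<1),\qquad\E B\le C\sqrt\lambda,\qquad\E\Gamma(1/3)-1\le C\sqrt\lambda .
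\end{equation}

\emph{Step 3: a truncated second moment.} By \eqref{eq:op} and \eqref{eq:B}, there are $\epsilon_n\to0$ such that $\mathcal G=\{\sum_iB(Y_i,W_i)\le\epsilon_np\}$ has probability tending to one. Let $\mu_{\bm Y}=P(\bm Z\in\cdot\,,\mathcal G\mid\bm Y)$ and $\bar\Psi(\rho)=\E\Psi_{\mu_{\bm Y}}(\rho)$. Conditioning further on $W_1,\ldots,W_n$ and using convexity gives
\[
\bar\Psi(\rho)\le\{e/(1-\rho^2)\}^{\epsilon_np}.
\]
Dropping $\mathcal G$ instead gives $\bar\Psi(\rho)\le(\sum_l\lambda_l\rho^l)^n$, where $\lambda_l=\E[\E\{H_l(Z)\mid Y\}^2]$. Here $\lambda_0=1$ and $\lambda_1=\lambda$. By Jensen's inequality, $\sum_{l\ge1}\lambda_l3^{-l}\le\E\Gamma(1/3)-1$. So
\[
\bar\Psi(\rho)\le\exp\{n\lambda\rho+o(p)\rho^2\}\qquad(|\rho|\le1/3).
\]

Let $\bm\beta=\bm\omega$ be uniform on the unit sphere. Then $\rho$ has density at most $C\sqrt p(1-\rho^2)^{(p-3)/2}$, and the density of $\sqrt p\rho$ converges to $\varphi$. By the first bound, the region $|\rho|>1/3$ contributes $o(1)$ to $\E\bar\Psi(\rho)$. By the second bound and dominated convergence, $\limsup\E\bar\Psi(\rho)\le e^{\sigma^2}$.

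Let $P_1$ be the law of the data under this prior. Let $P_0$ be the null law with error distribution $G$, which is in $\cU$ by Lemma~\ref{l1}. By Lemma~\ref{l5}, $P_1$ is within $o(1)$ in total variation of a measure $L\,dP_0$ with $\limsup\E_0L^2\le e^{\sigma^2}$.

\emph{Step 4: the power envelope.} If $\sigma=0$, then $\E_0(L-1)^2\to0$ and we are done. Otherwise let $T$ be the oracle sum statistic, centered by $p$ and divided by $\sqrt{2p}$. It converges in law to $N(0,1)$ under $P_0$ and to $N(\sigma,1)$ under $P_1$. Put $\Lambda_b=\min(e^{\sigma T-\sigma^2/2},b)$, and let $\Lambda=e^{\sigma N-\sigma^2/2}$ with $N\sim N(0,1)$. Since $\E_0L\Lambda_b=\E_1\Lambda_b+o(1)\to\E\{\Lambda\min(\Lambda,b)\}$,
\[
\limsup\E_0(L-\Lambda_b)^2\le\E\{\Lambda-\min(\Lambda,b)\}^2 .
\]
The right side tends to zero as $b\to\infty$. With $x=e^{\sigma z_\alpha-\sigma^2/2}$, every test of level $\alpha$ satisfies $\E_0\phi\Lambda_b\le x\alpha+\E_0(\Lambda_b-x)_+$. Therefore
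\[
\limsup\E_1\phi\le x\alpha+\E(\Lambda-x)_+=\Phi(\sigma-z_\alpha).
\]
The minimum power over the sphere is at most $\E_1\phi$, which completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

We give the construction for general $k$, since it is used again below. Let $\bm\omega$ have independent random signs $\pm k^{-1/2}$ on a uniformly chosen support of size $k$, and set $\bm\beta=\tau\bm\omega$. The overlap of two supports is hypergeometric, so it is dominated in convex order by a $\mathrm{Bin}(k,k/p)$ variable \citep{Hoeffding1963}. Therefore
\begin{equation}\label{eq:cosh}
\E\cosh(x\rho)\le\exp\Big[\frac{k^2}p\{\cosh(x/k)-1\}\Big],\qquad\E\cosh(\epsilon\Delta\rho)\le1+\epsilon^2\quad(0\le\epsilon\le1).
\end{equation}
The second bound uses $\cosh y-1\le(e^y-1)^2/2$ for $y\geq0$, and $e^{\epsilon\Delta/k}-1\le\epsilon\sqrt p/k$.

Let $M$ be a large integer, $w=1/(4M)$, and $n^{-1/2}\le\tau\le w/2$. Divide $[1,2]$ into blocks $B_1,\ldots,B_M$ of length $4w$. Let $t_1,\ldots,t_M$ be independent, with $t_j$ following the uniform law $\pi_j$ on the middle half of $B_j$. Fix a smooth even function $0\le\chi\le1$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $f_0$ the standard logistic density and $c_2$ a small constant, define
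\[
f_{\bm t}=f_0+\sum_{j=1}^Mb_{t_j},\qquad b_t(x)=-c_2w\,\chi\Big(\frac{x-t}w\Big)\tanh\Big(\frac{x-t}\tau\Big).
\]
Each $b_{t_j}$ is supported in $B_j$, has integral zero, and has $L^1$ norm at most $Cw^2$. Also $|f_{\bm t}/f_0-1|\le Cw$. Let $g_{\bm t}$ and $g_0$ be the convolutions of $f_{\bm t}$ and $f_0$ with $N(0,\tau^2)$.

Call $y_1,\ldots,y_n$ \emph{spread} if every interval of length $\tau$ contains at most $4n\tau$ of them. A sample from $g_{\bm t}$ or $g_0$ is spread with probability at least $1-\lceil1/\tau\rceil e^{-n\tau/3}\to1$. Indeed, these densities are below one, so such an interval meets at most two of the consecutive quantile cells of mass $\tau$, and Chernoff's bound applies to each cell.

\begin{lemma}\label{l6}
\begin{itemize}
\item[(a)] $f_{\bm t}$ is a unimodal density, and $\lambda(f_{\bm t},\tau)\ge cw\tau$.
\item[(b)] Let $q_{\bm t}(z,y)=f_{\bm t}(y-\tau z)/g_{\bm t}(y)$ be the density of $Z$ given $Y=y$, relative to $N(0,1)$. Its standard deviation under $z\sim N(0,1)$ is at most $CD_{\bm t}(y)$, where $D_{\bm t}(y)=\tau+w\sum_je^{-2|y-t_j|/\tau}$. For the density $f_0$ and any $\tau\le1$, it is at most $C\tau$.
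\item[(c)] If $y_1,\ldots,y_n$ are spread, then $\sum_iD_{\bm t}(y_i)D_{\bm t'}(y_i)\le Cn\tau^2+Cnw^2\tau\sum_je^{-|t_j-t_j'|/\tau}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $b_t'\le c_2\|\chi'\|_\infty$, while $f_0'$ is negative and bounded away from zero on $[1,2]$. So $f_{\bm t}'\le0$ on $[0,\infty)$ for small $c_2$. Moreover $f_{\bm t}'\le-cw/\tau$ on each $[t_j-\tau,t_j+\tau]$. The negative half-line contributes at most $\Phi(-1/\tau)$ to $g_{\bm t}'$ on these intervals, so $g_{\bm t}'\le-cw/\tau$ there as well. Thus $\lambda\ge c\tau^2M\tau(w/\tau)^2\geq cw\tau$.

(b) We use three bounds: $|f_{\bm t}'(x)|\le Cf_0(x)D_{\bm t}(x)/\tau$, $f_0(y-\tau z)\le f_0(y)e^{|z|}$ and $g_{\bm t}(y)\ge cf_0(y)$. They give $|\partial_zq_{\bm t}(z,y)|\le Ce^{3|z|}D_{\bm t}(y)$. Apply the Gaussian Poincar\'e inequality. The argument for $f_0$ is the same.

(c) For spread points, $\sum_ie^{-|y_i-t|/\tau}\le Cn\tau$ for all $t$. Hence
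\[
\sum_ie^{-2|y_i-t|/\tau-2|y_i-t'|/\tau}\le Cn\tau e^{-|t-t'|/\tau}.
\]
Expanding the product, the sum in (c) is at most $Cn\tau^2+Cnw^2\tau\sum_{j,l}e^{-|t_j-t_l'|/\tau}$. For $j\ne l$ we have $|t_j-t_l'|\ge2w|j-l|$. So these terms of the double sum add up to at most $CM\tau/w$, and they contribute $Cn\tau^2$.
\end{proof}

Give $\bm t$ the prior $\bigotimes_j\pi_j$, independently of $\bm\omega$. The law $\mu$ of $\bm Z$ given $\bm Y$ is then a mixture of product measures. For two densities $q,q'$ relative to $N(0,1)$, the Hermite expansion gives $0\le\iint M_\rho\,q\,q'\,d\Phi\,d\Phi\le1+|\rho|\,\mathrm{sd}(q)\,\mathrm{sd}(q')$. So if $\bm Y$ is spread,
\begin{equation}\label{eq:rep}
\Psi_\mu(\rho)\le\E_{\bm t,\bm t'}\exp\Big\{C|\rho|\Big(n\tau^2+nw^2\tau\sum_je^{-|t_j-t_j'|/\tau}\Big)\Big\},
\end{equation}
where $\bm t,\bm t'$ are independent draws from the posterior law of $\bm t$.

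\begin{lemma}\label{l7}
Let $M=\lceil n^{1/3}\rceil$ and $\tau^2=\eta\Delta/n$, where $\eta>0$ is a small constant with $\eta\Delta\le n^{1/3}/100$. Then $n\lambda(f_{\bm t},\tau)\ge c(\eta\Delta n^{1/3})^{1/2}$ for all $\bm t$. The power of any test of level $\alpha$, averaged over $\bm t$ and $\bm\omega$, is at most $\alpha+C\eta^{2/3}+o(1)$. The constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Since $\Delta\to\infty$, we have $n^{-1/2}\le\tau\le w/2$ for large $n$. The first claim is Lemma~\ref{l6}(a). Note that $nw^3\le1$.

Put $r(y,t)=\E b_t(y-\tau Z)/g_0(y)$, so that $g_{\bm t}/g_0=1+\sum_jr(\cdot,t_j)$. The bounds in the proof of Lemma~\ref{l6}(b) give
\[
\Big|\sum_jr(y,t_j)\Big|\le Cw,\qquad|r(y,t_j)|\le Cwe^{-\mathrm{dist}(y,B_j)/\tau},\qquad\int|r(\cdot,t_j)|g_0\le Cw^2 .
\]
Let $\ell_j(t_j)=\sum_ir(Y_i,t_j)$. The function $\log(1+x)-x$ has derivative $O(w)$ for $|x|\le Cw$. So if $\bm Y$ is spread, changing one coordinate $t_j$ changes
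\[
\sum_i\log\frac{g_{\bm t}}{g_0}(Y_i)-\sum_l\ell_l(t_l)
\]
by at most $Cw^2\sum_ie^{-\mathrm{dist}(Y_i,B_j)/\tau}\le Cnw^3\le C$. Hence the posterior density of $t_j$ given all other coordinates, relative to $\pi_j$, is at most $C\nu_j$, where $\nu_j=e^{\ell_j}/\int e^{\ell_j}d\pi_j$. By averaging, the same bound holds given only $t_1,\ldots,t_{j-1}$.

Put $R_j=\int\nu_j^2d\pi_j\ge1$ and $\bar R=M^{-1}\sum_jR_j$. Using $2\nu_j(t)\nu_j(t')\le\nu_j(t)^2+\nu_j(t')^2$, we obtain
\[
\E\big\{e^{-|t_j-t_j'|/\tau}\mid\bm Y,(t_l,t_l')_{l<j}\big\}\le CR_j\tau/w .
\]
The coefficient $C|\rho|nw^2\tau$ in \eqref{eq:rep} is bounded, and $e^x\le1+Cx$ for bounded $x\ge0$. Integrating out the pairs $(t_j,t_j')$ one at a time gives
\begin{equation}\label{eq:psi}
\Psi_\mu(\rho)\le\exp(C\bar Rn\tau^2|\rho|).
\end{equation}

We next bound $\bar R$. Jensen's inequality gives $R_j\le\int e^{2\ell_j}d\pi_j\int e^{-2\ell_j}d\pi_j$, and then $R_j^2\le\int\cosh(8\ell_j)\,d\pi_j$. Let $\bm t^\circ$ be the true value of $\bm t$. Since $\int r(\cdot,t)g_0=0$ and $|g_{\bm t^\circ}/g_0-1|\le Cw$, both $|\int r(\cdot,t)g_{\bm t^\circ}|$ and $\int r(\cdot,t)^2g_{\bm t^\circ}$ are at most $Cw^3$. Thus $\E e^{\pm8\ell_j(t)}\le(1+Cw^3)^n\le C$. It follows that $\E\bar R^2\le C$ and $P(\bar R>\eta^{-1/3})\le C\eta^{2/3}$.

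Suppose that $\bm Y$ is spread and $\bar R\le\eta^{-1/3}$. By \eqref{eq:psi}, $\Psi_\mu(\rho)\le e^{x|\rho|}$ with $x=C\eta^{2/3}\Delta\ge1$. Therefore
\[
\sum_{l\ge2}c_l(\mu)|\rho|^l\le C\{\cosh(x\rho)-1\}.
\]
Indeed, the left side is at most $(x\rho)^2\Psi_\mu(1/x)$ when $x|\rho|\le1$, and at most $e^{x|\rho|}$ otherwise. Since $c_0(\mu)=1$ and $\E\rho=0$, Lemma~\ref{l5} and \eqref{eq:cosh} bound the $\chi^2$ divergence of $Q_\mu$ from $Q_0$ by $C\eta^{4/3}$.

The law of the data is thus within $C\eta^{2/3}+o(1)$, in total variation, of the product of the marginal laws of $\bm X$ and $\bm Y$. This product is a mixture of null laws whose error densities $g_{\bm t}$ are unimodal. The test rejects under it with probability at most $\alpha$.
\end{proof}

To prove the theorem, take $k=p$, so that $\Delta\sim\sqrt p$. Suppose $p\le Kn^{2/3}$, and take $\eta$ small enough for Lemma~\ref{l7}. At some $\bm t$ and $\bm\beta$, the power of $\phi_n$ is at most $\alpha+C\eta^{2/3}+o(1)$. At that point $n\lambda/\log n\to\infty$, so \eqref{eq:oracle} gives
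\[
\mathrm{Reg}(\phi_n)\ge\Phi\big(c\sqrt\eta\,n^{1/6}p^{-1/4}-z_\alpha\big)-\alpha-C\eta^{2/3}-o(1).
\]
Since $n^{1/6}p^{-1/4}\ge K^{-1/4}$ and $\eta^{2/3}=o(\sqrt\eta)$ as $\eta\to0$, the right side is bounded away from zero for a small fixed $\eta$. If $p=o(n^{2/3})$, it tends to $1-\alpha-C\eta^{2/3}$, and we let $\eta\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

(i) Take $\tau=1$, and note that $\Delta\ge c\log n$. By Lemma~\ref{l2}, we can fix $\kappa$ so that $P(G\notin\cC)\le\delta/4$. Let $K$ be any large constant. Since $\lambda_W\le12h^2$, Lemma~\ref{l3}(b) shows that either hypothesis, with $C$ large enough, implies $nJ_*\ge K\Delta$ on the event $G\in\cC$. By \eqref{eq:match}, $e(\hat\psi)\ge J_*/2$ on this event. Lemma~\ref{l4}(a) then gives
\begin{equation}\label{eq:A}
P(A^2\ge cK\Delta)\ge1-\delta/2 .
\end{equation}

Put $\bm\vartheta=\bS\bm\beta/\tau$. The vectors $\bm X_i-Z_i\bm\vartheta$ are independent of $(\bm Z,\bm Y)$ and have covariance $\bS-\bm\vartheta\bm\vartheta^\top$. With an auxiliary $N\sim N(0,1)$, we can therefore write
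\[
\bm\xi=\bm\xi^\circ+(A-N)\bm\vartheta,\qquad\bm\xi^\circ\sim N(\bm0,\bS).
\]
The same representation holds after a random permutation, with $A_\pi$ in place of $A$. We have $|\vartheta_j|\le1$ and $\|\bm\vartheta\|^2\le c_1$. Let $S$ be a set of size $k$ containing the support of $\bm\beta$ or that of $\bm\vartheta$. Then $\|\bm\vartheta_S\|\ge\bm\vartheta^\top\bm\beta/\|\bm\beta\|\ge c_1^{-1/2}$.

Write $f(x)=e^{x^2/8}$. The entrywise powers of $\bS$ have operator norm at most $c_1$. The Hermite expansion thus gives $\Var\{\sum_jx_jq(\xi_j^\circ)\}\le c_1\|\bm x\|^2\Var\,q(N)$ for every square-integrable $q$. In particular,
\[
\sum_jf(\xi_j^\circ)=p\,\E f(N)+O_p(\sqrt p),\qquad\sum_j\vartheta_jf'(\xi_j^\circ)=O_p(1).
\]
By \eqref{eq:perm}, $A_\pi-N=O_p(1)$. Also $\E\sup_{|x|\le b}|f'(N+x)|<\infty$ for each $b$, and $\|\bm\vartheta\|_1\le\sqrt{c_1p}$. By the mean value theorem, the permuted statistic is $p\,\E f(N)+O_p(\sqrt p)$. By Markov's inequality, the permutation critical value is at most $p\,\E f(N)+O_p(\sqrt p)$.

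For the observed statistic, note that $f''\ge f/4$. Also $|x+yz|\ge|z|/8$ on a subset of $y\in[0,1/2]$ of length at least $1/4$. Hence, for all $x$ and $z$,
\[
f(x+z)-f(x)-f'(x)z=z^2\int_0^1(1-y)f''(x+yz)\,dy\ge\frac{z^2}{32}e^{z^2/512}\ge e^{z^2/512}-1 .
\]
Put $Q=(A-N)^2/(512c_1)$. Summing over $j$ and applying Jensen's inequality on $S$ gives
\[
T_{AM}\ge p\,\E f(N)-O_p(\sqrt p)-O_p(1)\sqrt Q+k(e^{Q/k}-1).
\]
If $Q\ge\Delta$, convexity gives $k(e^{Q/k}-1)\ge(Q/\Delta)\sqrt p\ge Q$. The $O_p$ terms are uniform and do not involve $K$. By \eqref{eq:A}, the test rejects with probability at least $1-\delta$ when $K$ is large.

If $F$ and $\tau$ are known, the same argument with $\psi=s$ shows that $n\lambda\ge C\Delta$ suffices.

(ii) If $\Delta\le n^{1/3}$, then $r_A\le2(\Delta n^{1/3})^{1/2}$, and Lemma~\ref{l7} with a small $\eta$ gives the claim.

Otherwise $r_A\le2\Delta$. Take logistic errors and $\tau^2=\eta\Delta/n\le1$. Then $\lambda\ge4\tau^2\|g_0\|_\infty^2\ge c\tau^2$, so $n\lambda\ge c\eta\Delta$. By Lemma~\ref{l6}(b), $\Psi_\mu(\rho)\le e^{C\eta\Delta|\rho|}$. Since $(e^{|x|}-1)^2\le2(\cosh2x-1)$, \eqref{eq:cosh} gives
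\begin{equation}\label{eq:small}
\E e^{C\eta\Delta|\rho|}\le1+C'\eta
\end{equation}
for small $\eta$. By Lemma~\ref{l5}, the average power is at most $\alpha+C\sqrt\eta$. This last argument holds for every $\Delta\le n$, even if $F$ and $\tau$ are known. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Put $r_1=(n\Delta)^{1/4}$, $r_2=\min(k,p^{5/12}n^{1/6})$ and $r=\max(r_1,r_2)$. Then $r\le r_R\le2r$.

(i) Take a nonempty $S\subset\{1,\ldots,p\}$ and a partition of the ranks into $D$ consecutive blocks. Form the $|S|\times D$ matrix whose columns are the block sums of $(X_{ij})_{j\in S}$, each divided by the square root of the block size. Reject if, for some $S$ and some partition, its operator norm exceeds
\[
\sqrt{|S|}+\sqrt D+\sqrt{2x},\qquad x=\log\Big\{p\binom p{|S|}n^{D+1}\Big\}.
\]
Under $H_0$ the entries are independent standard normal variables, so each such event has probability at most $e^{-x}$ \citep[Theorem II.13]{DavidsonSzarek2001}. There are at most $n^{D-1}$ partitions into $D$ blocks. The level is therefore at most $1/n$.

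Take $\tau=1$, and let $\psi$ be a step function with at most $D$ pieces. Its score vector $\bm a$, formed with $m=0$, is constant on each of at most $D$ rank blocks. For this partition the operator norm is at least $\|\bm\xi_S\|$. If $S$ is the support of $\bm\beta$, then $\|\bm\xi_S\|^2\ge A^2$. If $S=\{1,\ldots,p\}$, then $\|\bm\xi_S\|^2=A^2+\chi^2_{p-1}$. By Lemma~\ref{l4}(a), the power is at least $1-\delta$ whenever
\begin{equation}\label{eq:scan}
ne(\psi)\ge C\{\min(k,\sqrt{pD})+D\}\log n .
\end{equation}

The function $\psi=\mathbf 1_{(y_0,\infty)}$ has $D=2$ and $e(\psi)\ge h^2$. It satisfies \eqref{eq:scan} unless $nh^2\le C\Delta\log n$, which we now assume.

Use the cells $I_j$ from the proof of Lemma~\ref{l3} with $\ell=\ell_0$, and let $v_j$ be the absolute increment of $\sqrt g$ across $I_j$. Then $\sum_jv_j=2\sqrt h$, and $\sum_jv_j^2\ge\ell_0\lambda/8$ by \eqref{eq:poin}. Keep the cells with $v_j\ge\ell_0\lambda/(32\sqrt h)$. There are at most $Ch/\lambda$ of them, and their $v_j^2$ add up to at least $\ell_0\lambda/16$. Let $\psi$ equal $\E(Z\mid Y\in I_j)$ on each kept cell, and zero elsewhere. Since $g$ is monotone on each cell,
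\[
e(\psi)=\sum_{j\text{ kept}}\frac{(\int_{I_j}g')^2}{G(I_j)}\ge\sum_{j\text{ kept}}\frac{v_j^2}{\ell_0}\ge\frac\lambda{16}.
\]
If $n\lambda\ge r\log n$, the number of pieces satisfies $D\le Ch/\lambda\le C\sqrt{n\Delta}/r\le Cr$. If $r_2=k$, then $\min(k,\sqrt{pD})\le r$. Otherwise $pD\le Cp^{5/4}n^{1/2}/r\le Cr^2$. So \eqref{eq:scan} holds once $n\lambda\ge Cr\log n$.

(ii) If $r\le2\Delta$, the claim follows from Theorem~\ref{th3}(ii). Assume $r>2\Delta$. If $r=r_2$, this forces $k>\sqrt p$, and so $\Delta\asymp\sqrt p$. Use the densities $f_{\bm t}$ with a small constant $\eta$ and
\[
\tau^2=\eta\Delta/n,\qquad M=\lceil\sqrt{n\Delta}/r\rceil .
\]
If $r=r_1$, then $M\ge r$ and $M^2\tau\ge\sqrt\eta\,\Delta$. If $r=r_2$, then $M\ge c(n/\sqrt p)^{1/3}$ and $M^2\tau\ge c\sqrt\eta\,(n/\sqrt p)^{1/6}$. In both cases $M\to\infty$, $M^2\tau\to\infty$ and $M\tau\le\sqrt\eta$. Hence $w^2\le\tau\le w/2$ for large $n$. Put $K=nw\tau$. Then $\sqrt\eta\,r/8\le K\le\sqrt\eta\,r/4$, and Lemma~\ref{l6}(a) gives $n\lambda\ge c\sqrt\eta\,r$.

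Let $G_{\bm t}$ and $G_0$ be the distribution functions of $g_{\bm t}$ and $g_0$, and put $Y_i^\circ=G_0^{-1}\{G_{\bm t}(Y_i)\}$. These variables have the same ranks as the $Y_i$, so a pure rank test is a function of $(\bm X,\bm Y^\circ)$. They form a sample from $g_0$ that is independent of $\bm t$.

The functions $b_{t_j}$ have disjoint supports and zero integrals, so $\|G_{\bm t}-G_0\|_\infty\le Cw^2\le C\tau$. Hence $|Y_i^\circ-Y_i|\le C\tau$ if $Y_i\in[0,3]$. If $Y_i\notin[0,3]$, then $D_{\bm t}(Y_i)\le C\tau$. In both cases $D_{\bm t}(Y_i)\le CD_{\bm t}(Y_i^\circ)$.

Let $\mu$ be the law of $\bm Z$ given $\bm Y^\circ$. If $\bm Y^\circ$ is spread, then \eqref{eq:rep} holds for this $\mu$, with $\bm t,\bm t'$ drawn from the prior. Under the prior the $M$ terms in the sum are independent, each has mean at most $\tau/w$, and $nw^2\tau=K/(4M)$. Therefore
\[
\Psi_\mu(\rho)\le e^{Cn\tau^2|\rho|}\quad\text{if }K|\rho|\le M,\qquad\Psi_\mu(\rho)\le e^{CK|\rho|}\quad\text{always}.
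\]
By \eqref{eq:small}, the region $K|\rho|\le M$ contributes at most $1+C\eta$ to $\E\Psi_\mu(\rho)$.

If $r=r_1$, then $K\le M$, and the other region is empty. If $r=r_2$, then $K\le k$. Also $r^3\le p^{5/4}n^{1/2}\le Cp\sqrt{n\Delta}$, so $K^2\le C\eta pM$. By \eqref{eq:cosh}, the other region contributes at most
\[
e^{-M}\E e^{(C+1)K|\rho|}\le2\exp(-M+C'K^2/p)\le2e^{-M/2}\to0
\]
for small $\eta$.

By Lemma~\ref{l5}, the law of $(\bm X,\bm Y^\circ)$ is within $C\sqrt\eta+o(1)$, in total variation, of the null law with error density $g_0$. The average power of a pure rank test of level $\alpha$ is thus at most $\alpha+C\sqrt\eta+o(1)$. Taking $\eta$ small completes the proof. \hfill$\Box$

\end{document}
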